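# A One-Dimensional Proof of Asymptotic Normality for Debiased Multi-Graph Estimators

Claude

*Autonomous unpublished manuscript*

*Abstract:* The main theorem of Zheng, Li, Yan and Zhang (2026) states that debiased multi-graph precision matrix estimators are asymptotically linear and entry-wise normal. The established argument for results of this type needs a Bernstein inequality, a central limit theorem for triangular arrays, and a fourth-moment calculation. We give a self-contained proof that invokes no concentration inequality and no central limit theorem. Polarization reduces every sampling error in the problem to one chi-square law. A single application of dominated convergence to the chi density then controls the remainder and identifies the normal limit. The proof covers Gaussian samples with $\log p=O(n)$, bounded diagonals of the covariance and precision matrices, and any symmetric initial estimator whose matrix $\ell_1$ error is $o_p(\min\{(\log p)^{-1/2},n^{-1/4}\})$. These conditions contain the setting of the original theorem.

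*Key words and phrases:* Asymptotic normality, Chi-square distribution, Debiasing, Gaussian graphical models, Multi-graph models.

## 1. Introduction

In a Gaussian graphical model, testing an edge amounts to testing an entry of the precision matrix. When several related populations are observed, their precision matrices are often estimated together under a coupling penalty (Guo et al., 2011; Danaher et al., 2014). The penalty introduces a bias that must be corrected before normal quantiles can be used.

Janková and van de Geer (2015) introduced the correction $2\widehat\Theta-\widehat\Theta\widehat\Sigma\widehat\Theta$ for a single graph, and Janková and van de Geer (2017, Lemma 4) treated more general initial estimators. Zhang et al. (2023) and Bhowal et al. (2025) applied the correction to the fused and group graphical lasso, respectively. Zheng et al. (2026, Theorem 3.1) established its asymptotic linearity and normality under a rate condition on the initial estimator, whatever the penalty. Their inferential procedures are built on this theorem.

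The simplest argument we know for such a theorem is the scheme of Janková and van de Geer (2018, Sections 1.2–1.3). After an algebraic expansion and Hölder's inequality, it has three separate probabilistic inputs. Bernstein's inequality for products of sub-Gaussian variables bounds the remainder. Lindeberg's theorem handles the leading term, whose summands change with $n$. A mixed fourth-moment calculation gives the Gaussian variance. We take this scheme as the benchmark; we have not had access to the online supplement containing the proofs of Zheng et al. (2026).

We keep the algebraic step and replace the three probabilistic inputs. The contributions are the following.

1. We reduce the probabilistic part of the theorem to the law of $(\chi_n^2-n)/\sqrt n$, which involves neither the dimension nor the covariance matrix. The variance formula is read off from this reduction.
2. We obtain both the maximal bound and the normal limit for this law from the inequality $1+y\le e^y$ and dominated convergence. No moment condition has to be verified, and no characteristic function appears.
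3. We deduce the full theorem in the Gaussian model of Zheng et al. (2026), with their rate condition and a symmetric initial estimator, as in their penalized likelihood. The entire proof is Section S1. Beyond elementary properties of normal variables, it uses only Markov's inequality, dominated convergence and Slutsky's lemma.

The individual devices are classical. The representation of a sum of normal products as a difference of chi-squares is surveyed by Gaunt (2022, Section 2.5). Bickel and Levina (2008, Lemma A.3) use polarization for covariance tails and then appeal to a large-deviation theorem. The square-root approximation to the chi-square law goes back to Fisher (1922), and our dominated convergence step is the device in Patin's (1989) proof of Stirling's formula. Our contribution is to combine them so that one calculation does all the probabilistic work.

We write $\|A\|_1=\max_j\sum_i|A_{ij}|$ and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$. The coordinate vectors are $e_1,\dots,e_p$, and $y_+=\max(y,0)$. All limits are taken as $n\to\infty$. The dimension $p\ge2$ and the population matrices may depend on $n$.

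## 2. Methodology

There are $M$ groups, with $M$ fixed. Group $m$ consists of independent observations $\mathbf x_1^{(m)},\dots,\mathbf x_n^{(m)}$ from $\mathcal N(\mathbf 0,\Sigma^{(m)})$, with true precision matrix $\Theta^{(m)}=(\Sigma^{(m)})^{-1}$. The initial estimator $\widehat\Theta^{(m)}$ may depend in any way on the data from all groups. Except in Section 4, we fix $m$ and omit it from the notation. Put

$$
\widehat\Sigma=\frac1n\sum_{k=1}^n\mathbf x_k\mathbf x_k^\top,\qquad W=\widehat\Sigma-\Sigma,\qquad \widetilde\Theta=2\widehat\Theta-\widehat\Theta\widehat\Sigma\widehat\Theta .
$$

### 2.1 Decomposition of the Debiased Estimator

The first step is deterministic. It is a regrouping of the expansion in Janková and van de Geer (2015) and Zheng et al. (2026).

**Proposition 2.1 (Error decomposition).** *Suppose that $\Delta=\widehat\Theta-\Theta$ is symmetric. Then $\widetilde\Theta-\Theta=-\Theta W\Theta+R$, where*

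$$
\|R\|_{\max}\le 2\|\Delta\|_1\|W\Theta\|_{\max}+\|\Delta\|_1^2\|\widehat\Sigma\|_{\max}. \tag{2.1}
$$

### 2.2 Reduction to One Chi-Square Law

The entries of $W$, $W\Theta$ and $\Theta W\Theta$ are all of the form $a^\top Wb$ with deterministic $a$ and $b$. Let $\nu_n$ denote the law of $(\chi_n^2-n)/\sqrt n$.

**Proposition 2.2 (Chi-square representation).** *For nonzero deterministic $a,b\in\mathbb R^p$, let*

$$
\sigma=(a^\top\Sigma a)^{1/2}(b^\top\Sigma b)^{1/2},\qquad \gamma=a^\top\Sigma b,\qquad \lambda_\pm=(\sigma\pm\gamma)/2\ge0 .
$$

*There are independent variables $U,U'\sim\nu_n$, on an enlarged probability space if necessary, such that*

$$
\sqrt n\,a^\top Wb=\lambda_+U-\lambda_-U'. \tag{2.2}
$$

*Moreover, $\operatorname{Var}\{(a^\top\mathbf x_1)(b^\top\mathbf x_1)\}=2(\lambda_+^2+\lambda_-^2)=\sigma^2+\gamma^2$.*

The model enters Eq. (2.2) only through two scalar weights. It therefore remains to study $\nu_n$.

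## 3. Theoretical Results

The following conditions are imposed on each group.

**Assumption 3.1 (Bounded Diagonals).** *For a constant $c_1$, we have $\Sigma_{jj}\le c_1$ and $\Theta_{jj}\le c_1$ for all $j$.*

**Assumption 3.2 (Growth of the Dimension).** *$\log p=O(n)$.*

**Assumption 3.3 (Accuracy of the Initial Estimator).** *The matrix $\widehat\Theta$ is symmetric and $\|\widehat\Theta-\Theta\|_1=O_p(\delta_n)$, where $\delta_n\sqrt{\log p}\to0$ and $\delta_nn^{1/4}\to0$.*

Assumptions 3.1 and 3.2 follow from the eigenvalue bounds and the condition $\log p=o(n)$ in Zheng et al. (2026). The rates in Assumption 3.3 are those of their Assumption 3.4(b). Their sparsity condition and their bound on $\|\Theta\|_1$ are not needed. The next result contains all the asymptotic analysis.

**Proposition 3.1 (Maxima and linear combinations).** *Let each $U_i$ have law $\nu_n$.*

*(a) If $N=N_n\ge2$ and $\log N=O(n)$, then $\max_{i\le N}|U_i|=O_p(\sqrt{\log N})$, whatever the dependence among the $U_i$.*

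*(b) Let $d$ be fixed and let $U_1,\dots,U_d$ be independent. If the deterministic weights $w_i=w_{i,n}$ satisfy $2\sum_{i\le d}w_i^2=1$, then $\sum_{i\le d}w_iU_i\xrightarrow{d}\mathcal N(0,1)$.*

Part (a) controls the remainder, and part (b) gives the limit of the leading term.

**Theorem 3.1 (Asymptotic linearity and normality).** *In the Gaussian model of Section 2, under Assumptions 3.1–3.3, the following statements hold for each group.*

*(i) We have $\widetilde\Theta-\Theta=-\Theta W\Theta+R$, with*

$$
\sqrt n\,\|R\|_{\max}=O_p\big(\delta_n\sqrt{\log p}+\sqrt n\,\delta_n^2\big)=o_p(1).
$$

*(ii) For any deterministic indices $(j,l)$, possibly equal and possibly depending on $n$,*

$$
\frac{\sqrt n\,(\widetilde\Theta_{jl}-\Theta_{jl})}{\tau_{jl}}\xrightarrow{d}\mathcal N(0,1),
$$

*where $\tau_{jl}^2=\operatorname{Var}\{(\Theta\mathbf x_1)_j(\Theta\mathbf x_1)_l\}=\Theta_{jj}\Theta_{ll}+\Theta_{jl}^2$.*

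Dividing by $\tau_{jl}$ gives the statement a meaning when the variance changes with $n$. If the variance is constant or convergent, part (ii) gives the unnormalized limit displayed by Zheng et al. (2026).

**Remark 1 (Symmetry).** The penalized likelihood estimators of Zheng et al. (2026) are symmetric, although their Assumption 3.4 does not say so. The requirement cannot simply be deleted. Take $\Theta=I$, $p=n+2$ and $\widehat\Theta=I+n^{-1/2}e_1v^\top$, where $v=e_3+\dots+e_p$. Then $\|\Delta\|_1=n^{-1/2}$ and $\widetilde\Theta_{12}=-(e_1+n^{-1/2}v)^\top We_2$. Propositions 2.2 and 3.1(b) give $\sqrt n\,\widetilde\Theta_{12}\xrightarrow{d}\mathcal N(0,2)$, whereas $\tau_{12}^2=1$.

For a nonsymmetric initial estimator, one can use the correction $\widehat\Theta+\widehat\Theta^\top-\widehat\Theta^\top\widehat\Sigma\widehat\Theta$ of Janková and van de Geer (2017). Our proof then applies with each left factor $\Delta$ replaced by $\Delta^\top$.

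**Remark 2 (Centering).** If the observations are centered at their sample mean, Eq. (2.2) holds with $U$ and $U'$ distributed as $(\chi_{n-1}^2-n)/\sqrt n$. The proof of Proposition 3.1 applies with $r=\sqrt{n-2}$ and with $D_i^2-2$ in place of $D_i^2-1$. Theorem 3.1 is therefore unchanged.

Zheng et al. (2026) assume Gaussian data but also mention sub-Gaussian samples. For completeness we cover that reading as well. The proof of this extension follows the classical transform method, and we claim no novelty for it.

**Proposition 3.2 (Sub-Gaussian observations).** *Let the observations be i.i.d. with mean zero and covariance $\Theta^{-1}$. Suppose that $\max_j\mathbb E\exp(x_{1j}^2/K^2)\le2$ and $\|\Theta\|_1\le C$ for constants $K$ and $C$, that $\log p=o(n)$, and that Assumption 3.3 holds. Then Theorem 3.1(i) holds. Let $\tau_{jl}^2=\operatorname{Var}\{(\Theta\mathbf x_1)_j(\Theta\mathbf x_1)_l\}$. If $\tau_{jl}\to\tau$, then $\sqrt n(\widetilde\Theta_{jl}-\Theta_{jl})\xrightarrow{d}\mathcal N(0,\tau^2)$. If $\liminf\tau_{jl}>0$, the normalized limit in Theorem 3.1(ii) holds.*

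## 4. Application to Differential Structure Detection

Comparing an edge across independent groups only increases the number of chi-square variables from $2$ to $2M$. Define the plug-in variance $\widehat\tau_{m,jl}^2=\widetilde\Theta_{jj}^{(m)}\widetilde\Theta_{ll}^{(m)}+(\widetilde\Theta_{jl}^{(m)})^2$.

**Corollary 4.1 (Studentized contrasts).** *Suppose that the conditions of Theorem 3.1 hold and that the groups are independent. For every fixed unit vector $\mathbf h\in\mathbb R^M$,*

$$
\frac{\sqrt n\sum_m h_m(\widetilde\Theta_{jl}^{(m)}-\Theta_{jl}^{(m)})}{\big(\sum_m h_m^2\widehat\tau_{m,jl}^2\big)^{1/2}}\xrightarrow{d}\mathcal N(0,1).
$$

A coordinate vector $\mathbf h$ gives the entry-wise confidence intervals and tests of Zheng et al. (2026). A normalized difference of two coordinate vectors gives their pairwise differential edge test.

## 5. Conclusion

For Gaussian data, the remainder bound, the normal limit and the variance of the debiased estimator all follow from one representation and one dominated density limit. The established proof is short when Bernstein's inequality and Lindeberg's theorem are quoted. The proof here is short with its probabilistic estimates proved in full. It does not address the separate FWER and FDR theorems of Zheng et al. (2026), which concern many entries jointly.

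## Supplementary Material

### S1. Proof of the Main Theorem

**Proof of Proposition 2.1.** Substitute $\widehat\Theta=\Theta+\Delta$ and use $\widehat\Sigma\Theta=I+W\Theta$ to obtain

$$
\widetilde\Theta-\Theta=-\Theta W\Theta-\Delta W\Theta-\Theta W\Delta-\Delta\widehat\Sigma\Delta .
$$

Every row and column of $\Delta$ has absolute sum at most $\|\Delta\|_1$, and $\Theta W=(W\Theta)^\top$. This gives Eq. (2.1). $\square$

**Proof of Proposition 2.2.** Let $u_k=a^\top\mathbf x_k$ and $v_k=b^\top\mathbf x_k$. Rescale $a$ and $b$ by reciprocal positive factors so that both variables have variance $\sigma$. This leaves $u_kv_k$, $\sigma$ and $\gamma$ unchanged. The jointly normal variables $(u_k\pm v_k)/2$ are now uncorrelated, hence independent, and have variances $\lambda_\pm$. Therefore

$$
u_kv_k=\Big(\frac{u_k+v_k}2\Big)^2-\Big(\frac{u_k-v_k}2\Big)^2=\lambda_+\xi_k^2-\lambda_-\eta_k^2,
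$$

where all the $\xi_k$ and $\eta_k$ are independent standard normals. If a weight is zero, take the corresponding variables to be auxiliary independent normals. Subtract $\gamma=\lambda_+-\lambda_-$, sum over $k$ and divide by $\sqrt n$ to obtain Eq. (2.2). The variance formula follows from $\operatorname{Var}(\xi_k^2)=2$. $\square$

**Proof of Proposition 3.1.** Let $n\ge2$ and $r=\sqrt{n-1}$. Define $D_i$ by $r+D_i=(n+\sqrt n\,U_i)^{1/2}$, so that

$$
U_i=\frac{2rD_i+D_i^2-1}{\sqrt n}. \tag{S.1}
$$

The variable $r+D_i$ has the chi density, proportional to $y^{n-1}e^{-y^2/2}$ on $y>0$. Hence $D_i$ has density $g_n/\int g_n$, where

$$
g_n(t)=(1+t/r)_+^{\,r^2}\,e^{-rt-t^2/2}.
$$

From $1+y\le e^y$ and $r^2\log(1+t/r)-rt\to-t^2/2$, we get

$$
0\le g_n(t)\le e^{-t^2/2},\qquad g_n(t)\to e^{-t^2}. \tag{S.2}
$$

By dominated convergence, the density of $D_i$ converges in $L^1$ to that of $\mathcal N(0,1/2)$, and $\mathbb E\,e^{D_i^2/4}$ converges to a finite limit.

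(a) Markov's inequality gives

$$
\exp\Big(\max_{i\le N}D_i^2/4\Big)\le\sum_{i\le N}e^{D_i^2/4}=O_p(N).
$$

Thus $\max_iD_i^2=O_p(\log N)$. By Eq. (S.1), $\max_i|U_i|=O_p(\sqrt{\log N}+n^{-1/2}\log N)$. This is $O_p(\sqrt{\log N})$ because $\log N=O(n)$.

(b) The joint density of $(2D_1,\dots,2D_d)$ is a product, so it converges in $L^1$ to the density of $\mathcal N(\mathbf 0,2I_d)$. Under the latter law, every linear combination with $2\sum_iw_i^2=1$ is exactly standard normal. The distribution function of $\sum_i2w_iD_i$ thus differs from the standard normal one by at most that $L^1$ distance, whatever the weights. Eq. (S.1) gives $U_i=2D_i+o_p(1)$, and Slutsky's lemma finishes the proof. $\square$

**Proof of Theorem 3.1.** (i) Let $\mathcal A$ be the set of columns of $I$ and $\Theta$, and put

$$
Q=\sqrt n\max_{a,b\in\mathcal A}|a^\top Wb|.
$$

For $a\in\mathcal A$, the quantity $a^\top\Sigma a$ is a diagonal entry of $\Sigma$ or $\Theta$. Hence $\lambda_++\lambda_-=\sigma\le c_1$ for every pair in $\mathcal A$. By Eq. (2.2), $Q$ is at most $c_1$ times the largest absolute value among at most $8p^2$ variables with law $\nu_n$. Proposition 3.1(a) gives $Q=O_p(\sqrt{\log p})$.

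Now $\sqrt n\|W\Theta\|_{\max}\le Q$ and $\|\widehat\Sigma\|_{\max}\le\|\Sigma\|_{\max}+Q/\sqrt n=O_p(1)$. Eq. (2.1) therefore yields

$$
\sqrt n\,\|R\|_{\max}=O_p\big(\delta_n\sqrt{\log p}+\sqrt n\,\delta_n^2\big)=o_p(1).
$$

(ii) Apply Proposition 2.2 with $a=\Theta e_j$ and $b=\Theta e_l$. Then $\sigma^2=\Theta_{jj}\Theta_{ll}$ and $\gamma=\Theta_{jl}$, which proves the formula for $\tau_{jl}^2=2(\lambda_+^2+\lambda_-^2)$. The Cauchy–Schwarz inequality gives $\Theta_{jj}\Sigma_{jj}\ge1$ for every $j$, so $\tau_{jl}\ge1/c_1$. By part (i) and Eq. (2.2),

$$
\frac{\sqrt n\,(\widetilde\Theta_{jl}-\Theta_{jl})}{\tau_{jl}}=-\frac{\lambda_+}{\tau_{jl}}\,U+\frac{\lambda_-}{\tau_{jl}}\,U'+o_p(1). \tag{S.3}
$$

The squares of the two weights sum to $1/2$, so Proposition 3.1(b) applies. $\square$

### S2. Proofs of the Additional Results

**Proof of Proposition 3.2.** We may assume $C\ge1$. Put $L=C^2K^2$, and define $\mathcal A$ and $Q$ as above. Every $a\in\mathcal A$ has absolute sum at most $C$, so convexity gives $\mathbb E\exp\{(a^\top\mathbf x_1)^2/L\}\le2$. In particular, $\|\Sigma\|_{\max}$ is bounded.

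For $a,b\in\mathcal A$, let $\zeta=(a^\top\mathbf x_1)(b^\top\mathbf x_1)-a^\top\Sigma b$. The bound $|uv|\le(u^2+v^2)/2$ and the Cauchy–Schwarz and Jensen inequalities give $\mathbb E\,e^{|\zeta|/L}\le4$. Thus $\mathbb E\zeta^2$ is bounded. Since $|e^z-1-z-z^2/2|\le|z|^3e^{|z|}$, the variable $Z=\sqrt n\,a^\top Wb$ satisfies

$$
\mathbb E\,e^{tZ}=\Big\{1+\frac{t^2\,\mathbb E\zeta^2}{2n}+O\Big(\frac{|t|^3}{n^{3/2}}\Big)\Big\}^n
$$

for complex $|t|\le\sqrt n/(2L)$, with a constant depending only on $L$.

For large $n$ we may take $t=\pm\sqrt{\log p}$, which gives $\mathbb E\exp(\sqrt{\log p}\,|Z|)\le2p^{C'}$ for a constant $C'$. Summing over the at most $4p^2$ pairs and applying Markov's inequality gives $Q=O_p(\sqrt{\log p})$. Part (i) follows from Eq. (2.1) as before.

Next take $a=\Theta e_j$, $b=\Theta e_l$ and a fixed imaginary $t$. If $\tau_{jl}\to\tau$, the characteristic function of $Z$ converges pointwise to that of $\mathcal N(0,\tau^2)$. Lévy's continuity theorem and part (i) give the first limit. Since $\tau_{jl}$ is bounded, the normalized limit follows by passing to subsequences along which it converges. $\square$

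**Proof of Corollary 4.1.** Put $s^2=\sum_mh_m^2\tau_{m,jl}^2\ge c_1^{-2}$. By Eq. (S.3), the numerator divided by $s$ equals $o_p(1)$ plus a linear combination of $2M$ independent variables with law $\nu_n$. The weights are $\mp h_m\lambda_\pm^{(m)}/s$, and their squares sum to $1/2$. Proposition 3.1(b) gives the standard normal limit.

The entries of $\Theta^{(m)}$ are bounded by $c_1$, and Theorem 3.1(ii) shows that the three entries used in $\widehat\tau_{m,jl}^2$ are consistently estimated. Hence $\sum_mh_m^2\widehat\tau_{m,jl}^2/s^2\to1$ in probability, and Slutsky's lemma applies. $\square$
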